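# FINITE EXCHANGEABLE SEQUENCES UNDER QUANTUM QUERIES

Claude

*Autonomous unpublished manuscript*

An exchangeable sequence of length $n$ takes values in a set with $c$ elements, and an observer may query it $q$ times in quantum superposition. We show that there is a mixture of independent, identically distributed sequences which no such observer can tell from the given one with advantage above a universal constant times $q^2\min(q,c^{1/3})/n$. For all $c\ge2$, $n\ge2$ and $q\ge1$, this rate, truncated at 1, is attained up to a universal constant by some exchangeable law, whatever mixture is used.

The proof compares sampling with and without replacement from an arbitrary urn. If the urn has $n$ balls of $c\ge2$ equally frequent colors, the best advantage has exact order $\min\{1,\ q^3/n,\ (q^2+q^{3/2}c^{1/2})/n\}$. Up to constants, this determines how well quantum queries distinguish a truncated random permutation from a random function.

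*Key words and phrases.* de Finetti's theorem, exchangeable, sampling with and without replacement, quantum query, harmonic statistic, truncated permutation.

## 1. Introduction

A finite exchangeable sequence need not be a mixture of independent, identically distributed sequences. Diaconis and Freedman (1980) showed that it looks like one to an observer who sees only $k$ of its $n$ terms. With $c$ possible values, the variation error is at most $2ck/n$, and it is always at most $k(k-1)/n$. An inequality of Stam (1978) improves the first rate to $c^{1/2}k/n$.

An observer who can query the sequence in superposition is not confined to any $k$ terms. For example, arrange $n/2$ plus signs and $n/2$ minus signs at random. With one quantum query, an observer can produce an event of probability $(n^{-1}\sum x_i)^2$. This event never occurs for the random arrangement, but it has probability at least $1/n$ under every mixture. For $n=2$, one query exposes the standard counterexample to de Finetti's representation. Our object is to find the sharp finite form of de Finetti's theorem for such observers.

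Here is the definition. Let $S$ be a set of $c$ colors, and let $K=K_1\oplus\cdots\oplus K_n$ be a finite-dimensional complex Hilbert space. For $1\le t\le q$, let $V_t$ be a unitary operator on $K$, and for $y\in S$ let $R_{ti}(y)$ be a unitary operator on $K_i$. Starting from a unit vector $\psi_0$, put

$$\psi_t(x)=V_tR_t(x)\psi_{t-1}(x),\qquad R_t(x)=\bigoplus_i R_{ti}(x_i),\qquad x\in S^n. \tag{1}$$

A *$q$-query test* is a function $a(x)=|\Pi\psi_q(x)|^2$, where $\Pi$ is an orthogonal projection on $K$.

The usual query $|i,z\rangle\mapsto|i,z+x_i\rangle$ has the form $R_t(x)$. Conversely, any $R_t(x)$ can be carried out with one usual query and its inverse. As is standard, the definition accommodates randomization, intermediate measurements and adaptive choices. In particular, a test may read coordinates classically, at one query each.

Write $Pa$ for $\int a\,dP$. For probabilities $P$ and $P'$ on $S^n$, let

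$$d_q(P,P')=\sup\{|Pa-P'a|:\ a\text{ is a }q\text{-query test}\}. \tag{2}$$

If $\mu$ is a probability on the simplex of probabilities on $S$, let $P_\mu=\int p^n\mu(dp)$. The letter $C$, with or without a subscript, denotes a positive universal constant. The unsubscripted constant may change from line to line.

**(3) THEOREM.** *Let $P$ be an exchangeable probability on $S^n$, where $S$ has $c$ elements. Let $\mu$ be the $P$-law of the empirical distribution. Then*

$$d_q(P,P_\mu)\le C\,q^2\min(q,c^{1/3})/n\qquad\text{for all }q\ge1.$$

This follows from an estimate for a single urn. If the urn $U$ holds $n$ colored balls, let $H_U$ be the law of $n$ draws without replacement, and $M_U$ the law of $n$ draws with replacement.

**(4) THEOREM.** *Let $p_y>0$ be the proportions of the colors present in an urn $U$ of $n$ balls. For any set $S_0$ of these colors, put*

$$\beta=\sum_{y\in S_0}p_y,\qquad A=\sum_{y\notin S_0}1/p_y .$$

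*Then, for all $q\ge1$,*

$$d_q(H_U,M_U)\le C\,(q^2+q^{3/2}A^{1/4}+q^3\beta^{1/2})/n .$$

The proof occupies Sections 2 and 3.

PROOF OF THEOREM (3). Condition on the empirical distribution. This writes $P=\sum\omega_UH_U$ and $P_\mu=\sum\omega_UM_U$ with the same weights, so it is enough to treat one urn. If $S_0$ contains every color, (4) gives $Cq^3/n$. If $S_0=\{y:p_y<q^{-2}c^{-1/3}\}$, then $A\le q^2c^{4/3}$ and $\beta\le q^{-2}c^{2/3}$, so (4) gives $Cq^2c^{1/3}/n$. □

No other choice of mixture improves the rate.

**(5) THEOREM.** *For all $c\ge2$, $n\ge2$ and $q\ge1$, there is an urn $U$ of $n$ balls with colors in $S$ such that, for every $\mu$,*

$$d_q(H_U,P_\mu)\ge C^{-1}\min\{1,\ q^2\min(q,c^{1/3})/n\}.$$

Balanced urns have a different rate. They are not the worst case when $1\ll c\ll q^3$.

**(6) THEOREM.** *Let $c\ge2$ divide $n$, and let $U$ hold $n/c$ balls of each color. For $q\ge1$, put*

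$$\delta=\min\{1,\ q^3/n,\ (q^2+q^{3/2}c^{1/2})/n\}.$$

*Then $C^{-1}\delta\le d_q(H_U,M_U)\le C\delta$.*

Theorems (5) and (6) are proved in Section 4.

*Remark.* Take a random permutation of the $N$-bit strings, and keep the first $m$ bits of each value, where $1\le m\le N$. The table of the resulting function has the law $H_U$ of (6), with $n=2^N$ and $c=2^m$. A random function has law $M_U$. So the number of quantum queries needed for a small constant advantage has order

$$2^{\min\{N/2,\ (2N-m)/3\}}.$$

Discarding half the bits raises this number from $2^{N/3}$ to $2^{N/2}$, and discarding more does not change its order. For classical queries, the corresponding sharp result is due to Stam (1978) and Gilboa and Gueron (2021).

The bound $Cq^3/n$, which ignores the number of colors, is due to Zhandry (2015). For two colors, the threshold $q\approx n^{1/2}$ is familiar from approximate counting; see Nayak and Wu (1999). The contribution here is the sharp dependence on $c$ between these extremes. Huang, Li, Ye and Zheng (2026) show that, for permutation-invariant decision problems, $q$ quantum queries can be replaced by $O(q^2)$ classical ones. Even if that exchange involved no error, Stam's inequality would give only $q^2c^{1/2}/n$.

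In work on sums of permutations, Choi, Hhan and Jang (2026) and Bhaumik, Guo, Guo and Jha (2026) bound the correlation between a test and the number of ties in a uniform independent sequence. That correlation is the first-order term of the balanced problem. Rosmanis (2021), Carolan (2025) and Carolan and Majenz (2026) study compressed representations of random permutations, and our query-by-query comparison is in the same spirit. None of these results is used below. Other borrowed ideas are credited where they appear.

The idea of the proof is this. For a special class of statistics, called harmonic, the mean square under an exchangeable law is the mean of a *nonnegative* function of a few coordinates. The birthday bound therefore applies to them. We make the observer's state harmonic after every query, and estimate what is discarded.

## 2. Harmonic statistics

Fix the urn, and write $H$ and $M=p^n$ for its two laws. Discard absent colors from $S$. In proving (4) we may suppose $n\ge100q^2$, since $d_q\le1$. Let $\kappa^2=1+4q^2/n$. In $2q+1$ draws with replacement, the chance that no ball is repeated is at least $1-3q^2/n\ge\kappa^{-2}$. Given this event, the draws are a sample without replacement. Hence

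$$HF\le\kappa^2MF\quad\text{if }F\ge0\text{ depends on at most }2q+1\text{ coordinates.} \tag{7}$$

A *family* $f$ assigns a function $f_I:S^I\to K$ to each $I\subset\{1,\dots,n\}$. Its *degree* is the largest $|I|$ with $f_I\ne0$. Put

$$f(x)=\sum_If_I(x_I),\qquad \|f\|^2=\sum_I\int|f_I|^2\,dp^I,\qquad \|f\|_H^2=\int|f(x)|^2\,H(dx).$$

Call $f$ *centered* if each $f_I$ integrates to zero in each of its variables. By the decomposition of Hoeffding (1948), every function from $S^n$ to $K$ comes from exactly one centered family, and $\|f\|$ is then its norm in $L^2(M)$. We identify functions with centered families. The state $\psi_t$ in (1) has degree at most $t$.

A *marked family* $\chi$ has one more argument: its members are $\chi_I(y;x_I)$ with $y\in S$. Its norm includes integration over $y$ with respect to $p$. It is centered if it is centered in $y$ as well as in the other variables.

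Define $\partial_i$, from families to marked families, by

$$(\partial_if)_I(y;x_I)=f_{I\cup\{i\}}(x_I,\,x_i=y)\qquad(i\notin I),$$

and $(\partial_if)_I=0$ for $i\in I$. This is a contraction. Its adjoint is given by $(\partial_i^*\chi)_{I\cup\{i\}}=\chi_I(x_i;x_I)$ for $i\notin I$, the other members being zero. Let $\partial=\sum_i\partial_i$.

Call $f$ *harmonic* if $\partial f=0$, and *$i$-harmonic* if $(\partial-\partial_i)f=0$. Let $\Gamma$ and $\Gamma_i$ be the orthogonal projections onto these two subspaces. A marked family is harmonic if it is harmonic for each $y$.

A *weight* is a nonnegative function $w(\nu)$ of a vector $\nu=(\nu_y)$ of color counts. It acts on a family by multiplying $f_I(x_I)$ by its value at the counts of $x_I$. For a marked family, the mark $y$ is counted too.

The map $\partial_i$ only relabels an argument. So $\partial_i$ and $\partial_i^*$ commute with weights, and with the orthogonal projection onto centered families. It follows that $\Gamma$ and $\Gamma_i$ commute with weights and preserve centering. They also act separately on each degree.

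For two colors, the identity (9) below is essentially due to Filmus and Mossel (2019).

**(8) LEMMA.** *(a) If $f$ is harmonic of degree at most $q$, then $\|f\|_H\le\kappa\|f\|$.*

*(b) If $\chi$ is a harmonic marked family of degree at most $q$, and $\chi_I=0$ whenever $i\in I$, then $\|\partial_i^*\chi\|_H\le\kappa\|\chi\|$.*

PROOF. For $h:S^r\to K$, define a function of $2r$ variables by

$$\Delta h=\sum_{\epsilon\in\{0,1\}^r}(-1)^{\epsilon_1+\cdots+\epsilon_r}\,h(x_{1+\epsilon_1r},\dots,x_{r+\epsilon_rr}).$$

We claim that, for harmonic $f$ of degree at most $q$ and any exchangeable $Q$,

$$\int|f(x)|^2\,dQ=\sum_I2^{-|I|}\int|\Delta f_I|^2\,dQ. \tag{9}$$

For an $r$-tuple $\mathbf i$ of distinct indices, let $f_{\mathbf i}$ be the corresponding member of $f$, with its arguments in the order $\mathbf i$. Thus $f(x)=\sum_r(r!)^{-1}\sum_{\mathbf i}f_{\mathbf i}(x_{\mathbf i})$. Harmonicity says that the functions $f_{\mathbf i}$ sum to zero when one entry of $\mathbf i$ runs over all indices different from the other entries.

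The coincidences between an $r$-tuple $\mathbf i$ and an $s$-tuple $\mathbf j$ form a partial matching $\tau(\mathbf i,\mathbf j)$ between $\{1,\dots,r\}$ and $\{1,\dots,s\}$. By exchangeability, $\int\langle h(x_{\mathbf i}),h'(x_{\mathbf j})\rangle\,dQ$ is a sesquilinear form $B_\tau(h,h')$ which depends on the tuples only through this matching. Put

$$\hat B_\tau=\sum_{\sigma\subset\tau}(-1)^{|\tau|-|\sigma|}B_\sigma,\qquad\text{so that}\qquad B_\tau=\sum_{\sigma\subset\tau}\hat B_\sigma .$$

The left side of (9) is then

$$\sum_{r,s}\frac1{r!\,s!}\sum_\tau\ \sum_{\tau(\mathbf i,\mathbf j)\supset\tau}\hat B_\tau(f_{\mathbf i},f_{\mathbf j}).$$

If $\tau$ leaves a place unmatched, the index in that place need only differ from the other entries of its own tuple. So the inner sum vanishes. Only perfect matchings remain, and they require $r=s$. By symmetry, each of the $r!$ perfect matchings contributes as much as the identity matching. The total is $\sum_I\hat B_{\rm id}(f_I,f_I)$. Expanding the square shows that $\int|\Delta h|^2dQ=2^r\hat B_{\rm id}(h,h)$. This proves (9).

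Let $E_l$ denote integration of the $l$th variable with respect to $p$. When $Q=M$,

$$2^{-r}\int|\Delta h|^2dM=\hat B_{\rm id}(h,h)=\Big\langle h,\prod_l(1-E_l)h\Big\rangle\le\int|h|^2dp^r .$$

To get (a), use (9) with $Q=H$, then (7), then this inequality.

For (b), the value of $\partial_i^*\chi$ at $x$ is $\sum_I\chi_I(x_i;x_I)$. Given $x_i$, the other coordinates are exchangeable under $H$, so (9) applies to them. After integration over $x_i$, each term on the right is the $H$-mean of a nonnegative function of at most $2q+1$ coordinates. Finish as before. □

For a marked family $\chi$, define the family $\Theta\chi$ by

$$(\Theta\chi)_I(x_I)=\sum_{j\in I}\chi_I(x_j;x_I). \tag{10}$$

If $\chi$ is harmonic, so is $\Theta\chi$. Indeed, in tuple notation $\Theta$ applies the same linear map to every $\chi_{\mathbf i}$ of a given length, so sums over an entry of $\mathbf i$ still vanish.

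The next lemma bounds the cost of passing between the two kinds of harmonicity.

**(11) LEMMA.** *Let $f$ be centered, of degree at most $q$. Suppose that $f$ is $i$-harmonic and $e=f-\Gamma f$, or that $f$ is harmonic and $e=f-\Gamma_if$. Then*

$$\|e\|^2\le2\|f\|^2/n.$$

*Moreover, there is a marked family $\chi$ such that*

$$\|e\|_H\le\kappa(\|\Theta\chi\|+\|\chi\|),\qquad \|w\chi\|\le2\|wf\|/n\quad\text{for every weight }w.$$

PROOF. Let $\chi$ be any harmonic marked family. By definition,

$$(\partial\partial^*\chi)_I(y;x_I)=\sum_{l\notin I}\Big[\chi_I(y;x_I)+\sum_{j\in I}\chi_{(I\setminus\{j\})\cup\{l\}}(x_j;\,x_{I\setminus\{j\}},\,x_l=y)\Big].$$

For fixed $j$, the second term would sum to zero if the value $l=j$ were included. Therefore

$$(\partial\partial^*\chi)_I=(n-|I|)\chi_I-\sum_{j\in I}\chi_I^{(j)}, \tag{12}$$

where $\chi_I^{(j)}$ is $\chi_I$ with the arguments $y$ and $x_j$ interchanged. The right side is harmonic, for the reason given after (10). So $\partial\partial^*$ restricts to a self-adjoint operator $G$ on the harmonic marked families of degree at most $q$, and $G\ge n-2q$. This operator commutes with weights and with centering.

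Suppose first that $f$ is $i$-harmonic. Then $\partial f=\partial_if$. This marked family is harmonic, because $\partial_i\partial_i=0$, while $\partial_j\partial_i$ and $\partial_i\partial_j$ agree up to the order of the two marks. Put $\chi=G^{-1}\partial_if$. Then $f-\partial^*\chi$ is harmonic, and $\partial^*\chi$ is orthogonal to the harmonic families. Hence $e=\partial^*\chi$. The family $\chi$ is centered, and

$$\|w\chi\|\le2\|wf\|/n,\qquad \|e\|^2=\langle\chi,\partial_if\rangle\le2\|f\|^2/n .$$

If $x$ is in the support of $H$, its empirical distribution is exactly $p$. Since $\chi$ is centered, $\sum_{j=1}^n\chi_I(x_j;x_I)=0$. Consequently,

$$(\partial^*\chi)(x)=\sum_I\sum_{j\notin I}\chi_I(x_j;x_I)=-(\Theta\chi)(x). \tag{13}$$

Now (8a) gives $\|e\|_H\le\kappa\|\Theta\chi\|$.

Suppose next that $f$ is harmonic, and let $\partial'=\partial-\partial_i$. Then $\partial'f=-\partial_if$ vanishes on sets containing $i$. It is harmonic, by the same commutation rules. Apply the preceding construction on the $n-1$ indices other than $i$, noting that $n-1-2q\ge n/2$. It yields a centered harmonic $\chi$ which vanishes on sets containing $i$, such that

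$$e=\partial'^*\chi=\partial^*\chi-\partial_i^*\chi.$$

The bounds on $\|w\chi\|$ and $\|e\|$ are as before. The bound on $\|e\|_H$ follows from (13) and both parts of (8). □

## 3. Query bounds for sampling with and without replacement

Fix a test. Let $\Gamma'$ act as $\Gamma_i$ on the $K_i$-valued part of a family. On functions, $\Gamma_i$ involves only the variables other than $x_i$. Hence $\Gamma'$ commutes with multiplication by $R_t$. The operators $V_t$ and $\Pi$ commute with $\Gamma$ and with weights.

Define a harmonic version of the process (1):

$$\phi_0=\psi_0,\qquad \phi_t'=R_t\Gamma'\phi_{t-1},\qquad \phi_t=V_t\Gamma\phi_t'. \tag{14}$$

These are functions of degree at most $t$ and norm at most 1, with $\Gamma\phi_t=\phi_t$ and $\Gamma'\phi_t'=\phi_t'$. For a weight $w$, let $[w]$ be the largest of the numbers $\|w\phi_t\|$ and $\|w\phi_t'\|$ with $t\le q$. Write $\nu+y$ for the result of adding one to $\nu_y$, and put

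$$\nabla w(\nu)=\Big(\sum_yp_y\,\big(w(\nu+y)-w(\nu)\big)^2\Big)^{1/2}.$$

The next estimate is a weighted form of the recording method of Zhandry (2019).

**(15) LEMMA.** *If $w$ and $\gamma$ are nondecreasing weights and $\nabla w\le\gamma$, then*

$$[w]\le w(0)+8q[\gamma].$$

PROOF. The projections and the $V_t$ do not increase weighted norms. So it suffices to show that $\|wR_tf\|\le\|wf\|+8\|\gamma f\|$ for centered $f$.

Fix $i$, a set $I$ not containing $i$, and a value $x_I$ with counts $\nu$. Consider the $K_i$-valued parts of $f_I$ and $f_{I\cup\{i\}}$ at $x_I$. They can be written as $m$ and $h(y)-m$, where $y=x_i$ and $m=\int h\,dp$. The query replaces $h(y)$ by $R_{ti}(y)h(y)$.

Let $w_0=w(\nu)$ and $d(y)=w(\nu+y)-w_0\ge0$. Put

$$X^2=w_0^2|m|^2+\int(w_0+d)^2|h-m|^2dp,\qquad Y^2=\int(w_0+d)^2|h|^2dp .$$

Thus $X^2$ is the contribution of this block to $\|wf\|^2$, while $Y$ is unchanged by the query. We have

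$$Y^2-X^2=\int d\,(2w_0+d)\big(2\,\mathrm{Re}\langle h-m,m\rangle+|m|^2\big)\,dp .$$

With $z=\gamma(\nu)|m|$, the Cauchy–Schwarz inequality gives

$$-4zX\le Y^2-X^2\le6zX+z^2.$$

So $|X-Y|\le4z\le4\gamma(\nu)\|h\|$, where $\|h\|$ is the norm in $L^2(p)$. This holds before and after the query, and $\|h\|$ is unchanged. Hence $X$ increases by at most $8\gamma(\nu)\|h\|$.

Since $\gamma$ is nondecreasing, $\gamma(\nu)^2\|h\|^2$ is at most the contribution of the block to $\|\gamma f\|^2$. Combine the blocks by Minkowski's inequality. □

**(16) LEMMA.** *There is a weight $w\ge1$ such that $\|\Theta\chi\|\le\|w\chi\|$ for every marked family $\chi$, and*

$$[w]\le C(q+q^{1/2}A^{1/4}+q^2\beta^{1/2}).$$

PROOF. Let $m=1+q\beta^{1/2}$. Define nondecreasing weights by

$$w_1^2=1+qA^{1/2}+\sum_{y\notin S_0}\frac{\nu_y^2}{p_y},\qquad u=m+\sum_{y\in S_0}\nu_y,$$

$$v^2=\sum_{y\in S_0}\frac{(\nu_y-1)^+}{p_y},\qquad w_2=u^{1/2}v .$$

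Fix $I$ and $x_I$, with counts $\nu$, and abbreviate $\chi_I(y;x_I)$ to $\chi(y)$. The right side of (10) is $\sum_y\nu_y\chi(y)$. By Cauchy–Schwarz,

$$\Big|\sum_{y\notin S_0}\nu_y\chi(y)\Big|^2\le\Big(\sum_{y\notin S_0}\frac{\nu_y^2}{p_y}\Big)\int|\chi|^2dp\le\int w_1(\nu+y)^2|\chi(y)|^2\,p(dy).$$

For $y\in S_0$ we have $v(\nu+y)^2\ge\nu_y/p_y$, so

$$\Big|\sum_{y\in S_0}\nu_y\chi(y)\Big|^2\le u(\nu)\sum_{y\in S_0}\nu_y|\chi(y)|^2\le\int w_2(\nu+y)^2|\chi(y)|^2\,p(dy).$$

Thus $w=2(w_1+w_2)$ has the first property.

To bound $[w_1]$, observe that

$$(\nabla w_1)^2\le\sum_{y\notin S_0}\frac{(2\nu_y+1)^2}{4p_yw_1^2}\le2+\frac{A^{1/2}}{2q}.$$

By (15), $[w_1]\le C(q+q^{1/2}A^{1/4})$.

To bound $[w_2]$, use (15) three times. First, $\nabla u=\beta^{1/2}$, so $[u]\le9m$. By Cauchy–Schwarz, $[u^{1/2}]\le3m^{1/2}$.

Second, adding a ball of color $y$ changes $v$ only if $y\in S_0$ and $\nu_y\ge1$, and then by at most $p_y^{-1/2}$. So $\nabla v\le u^{1/2}$, and $[v]\le24qm^{1/2}$.

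Third,

$$\nabla w_2\le(u+1)^{1/2}\,\nabla v+v\,\nabla(u^{1/2})\le2u+(\beta/m)^{1/2}v .$$

Hence $[w_2]\le8q(18m+24q\beta^{1/2})\le C(q+q^2\beta^{1/2})$. □

PROOF OF THEOREM (4). From (1) and (14),

$$\psi_t-\phi_t=V_tR_t(\psi_{t-1}-\phi_{t-1})+V_tR_t(1-\Gamma')\phi_{t-1}+V_t(1-\Gamma)\phi_t'. \tag{17}$$

The operators $V_t$ and $R_t$ are pointwise unitary, so they preserve both norms of a function. Apply (11) and (16) to the last two terms, separately on each $K_i$, and add the squares over $i$. Summing over $t$ gives

$$\|\psi_q-\phi_q\|_H\le Cq[w]/n. \tag{18}$$

We next compare the two processes under $M$. Let $\eta=(2/n)^{1/2}$. On functions of degree at most $q$, Lemma (11) shows that $(1-\Gamma)\Gamma'$ and $(1-\Gamma')\Gamma$ have norm at most $\eta$. So do their adjoints. By (17), $\|\psi_t-\phi_t\|\le2t\eta$. Therefore

$$\|(1-\Gamma)\psi_{t-1}\|\le(2t-2)\eta,\qquad \|(1-\Gamma')\psi_{t-1}\|\le(2t-1)\eta .$$

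Now

$$V_t^{-1}(\Gamma\psi_t-\phi_t)=\Gamma R_t\Gamma'(\Gamma\psi_{t-1}-\phi_{t-1})+\Gamma R_t\Gamma'(1-\Gamma)\psi_{t-1}+\Gamma(1-\Gamma')R_t\psi_{t-1}.$$

The last two terms have norms at most $(2t-2)\eta^2$ and $(2t-1)\eta^2$. By induction,

$$\|\Gamma\psi_q-\phi_q\|\le2q^2\eta^2=4q^2/n. \tag{19}$$

The function $\Pi\phi_q$ is harmonic, and $\|\Pi\Gamma\psi_q\|\le\|\Pi\psi_q\|=(Ma)^{1/2}$. So (18), (8a) and (19) give

$$(Ha)^{1/2}=\|\Pi\psi_q\|_H\le Cq[w]/n+\kappa\|\Pi\phi_q\|\le(Ma)^{1/2}+C(q[w]+q^2)/n .$$

Both square roots are at most 1, so $Ha-Ma\le C(q[w]+q^2)/n$. The same holds for the test $1-a$. Substitute the bound on $[w]$ from (16). □

## 4. The rates are best possible

The tests in this section are built from the iteration of Grover (1996). Collecting some colors and then searching for their repetitions is the method of Brassard, Høyer and Tapp (1998). Counting the repetitions is the method of Bravyi, Harrow and Hassidim (2011), refined by Canonne, Kothari and O'Donnell (2024). The work here is to control small advantages and, for (5), to defeat all mixtures at once.

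Call a real function $\alpha(x)=\langle\xi,\psi_k(x)\rangle$, where $\xi$ is a fixed unit vector, a *$k$-query amplitude*. Constants in $[-1,1]$ are amplitudes. Amplitudes are closed under change of sign and, by direct sums, under convex combination. If $\alpha$ is a $k$-query amplitude, then $\alpha^2$ and $(1\pm\alpha)/2$ are $k$-query tests. For the latter, project $2^{-1/2}(\psi_k,\pm\xi)$ onto the diagonal of $K\oplus K$.

Let $T_k$ be the Chebyshev polynomial. If $h_i:S\to[-1,1]$ and $u(x)=n^{-1}\sum h_i(x_i)$, then $T_k(u)$ is a $k$-query amplitude. To see this, let $K_i$ be two-dimensional, and let $R_{ti}(y)$ be a real reflection, independent of $t$, with upper left entry $h_i(y)$. Let $\psi_0=\xi$ be the normalized sum of the first basis vectors, and let $V_t=2\xi\xi^*-1$. Then $V_tR_t$ rotates the span of $\xi$ and $R_t\xi$ through the angle $\arccos u$.

For $s=\sin^2\theta$ with $0\le\theta\le\pi/2$, put

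$$f_k(s)=\tfrac12\big(1-T_k(1-2s)\big)=\sin^2k\theta,\qquad g_L=L^{-1}\sum_{k=1}^Lf_k .$$

Suppose $Z$ counts the positions in a given set whose colors lie in a given set. Then $f_k(Z/n)$ is a $k$-query test, and $1-2g_L(Z/n)$ is an $L$-query amplitude. Also, $f_k(u^2)$ equals $T_k(u)^2$ or $1-T_k(u)^2$, so $g_L(u^2)$ is an $L$-query test.

The standard bounds on $T_k'$ and $T_k''$, and Chebyshev's differential equation, give

$$f_k'(s)=\frac{k\sin2k\theta}{\sin2\theta},\qquad |f_k'|\le f_k'(0)=k^2,\qquad |f_k''(s)|\le\min\Big\{k^4,\ \frac{k^2}{s(1-s)}\Big\}. \tag{20}$$

We also need

$$g_L(s)\ge\tfrac18\min(1,L^2s). \tag{21}$$

If $L\sin\theta\ge1$, summing the cosines gives $g_L\ge\frac12-(4L\sin\theta)^{-1}\ge\frac14$. Otherwise $L\theta\le\pi/2$, and (21) follows from $\sin k\theta\ge2k\theta/\pi$.

**(22) PROPOSITION.** *Suppose some set $B$ of colors has proportion $p_0\in[\frac13,\frac12]$ in $U$. Then, for every $\mu$,*

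$$d_q(H_U,P_\mu)\ge C^{-1}\min(1,q^2/n).$$

PROOF. Let $Z$ count the coordinates with colors in $B$, and let $u=Z/n-p_0$. The test $g_q(u^2)$ vanishes under $H_U$. Under a power probability, $Z$ is binomial with some success probability $t$, and

$$v=E(Z-np_0)^2\ge n\big[t(1-t)+(t-p_0)^2\big]\ge n/9 .$$

The corresponding fourth moment is at most $C(v^2+v)\le Cv^2$. By the Paley–Zygmund inequality, $u^2\ge1/(18n)$ with probability at least $1/C$. Apply (21), and integrate over $\mu$. □

**(23) PROPOSITION.** *Let $\varepsilon=10^{-5}$. Suppose the integers $m$ and $L$ satisfy $1\le m\le L$, $2m^3<c$ and $L^2m\le\varepsilon n$. Then there is an urn $U$ such that*

$$d_q(H_U,P_\mu)\ge C^{-1}L^2m/n$$

*for every $\mu$ and every $q\ge C_0L$.*

PROOF. Put $b=2m^3$, $j=\lfloor\varepsilon n/(L^2m)\rfloor$ and $N_0=bj$. Then

$$\varepsilon nm^2/L^2\le N_0\le2\varepsilon n.$$

Choose $b$ colors and call them *bright*. The urn holds $j$ balls of each bright color, and its remaining balls have some other color. For $x\in S^n$, let $J$ be the set of bright positions, and let $N=|J|$. Write $g=g_L$.

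The test $a$ has two stages. The first looks for $m$ different bright positions, using only whether positions are bright. When at least $t\ge1$ of $n$ positions are marked, one can be found with an expected $O((n/t)^{1/2})$ queries (Boyer, Brassard, Høyer and Tapp, 1998). So the first stage can be stopped after $Cm(n/N_0)^{1/2}\le CL$ queries, with success probability $\rho(J)\ge\frac12$ whenever $N=N_0$.

The second stage reads the colors at the positions found. If the first stage failed, or if two of these colors agree, the test rejects. Otherwise, let $Z$ count the other positions bearing one of these $m$ colors. The test accepts with probability $1-g(Z/n)$.

A second test $a^\circ$ replaces the colors at the bright positions by independent uniform bright colors of its own choosing, and then runs $a$. It uses the same number of queries. We show that $a$ accepts more often than $a^\circ$ under $H_U$, while under a power probability this can happen only through large values of $N$.

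For $N\ge m$, let

$$G(\sigma)=E\,g(Z/n),\qquad Z\text{ binomial }(N-m,\sigma),$$

and let $\sigma_0=m/b$. Let $D_m\ge\frac34$ be the chance that $m$ independent uniform bright colors are all different.

*The urn.* Under $H_U$, we have $N=N_0$, and the colors read are all different with probability at least $D_m$. In that case the count is $z_0=m(j-1)$. The binomial variable defining $G(\sigma_0)$ has mean between $z_0+m/2$ and $z_0+m$, and variance at most $mj$. By (20), $g'(z_0/n)\ge L^2/3-L^4z_0/n\ge L^2/4$. Taylor's formula gives

$$G(\sigma_0)-g(z_0/n)\ge\frac{L^2m}{8n}-\frac{L^4(mj+m^2)}{2n^2}\ge\frac{L^2m}{9n}.$$

Hence

$$H_U(a-a^\circ)\ge L^2m/(24n). \tag{24}$$

*Power probabilities.* Suppose $m\le N\le64N_0$. We claim that there are $\gamma_0,\gamma_1\ge0$ with

$$1-G(\sigma)\le\gamma_0+\gamma_1/\sigma\quad(0<\sigma\le1),\qquad\text{with equality at }\sigma_0. \tag{25}$$

This is trivial if $N=m$. Otherwise let $\lambda=L^2(N-m)/n$, so that $\lambda\sigma_0\le64\varepsilon$. Differentiating the binomial expectation, and using (20) and (21), gives

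$$G(0)=0,\qquad |G'|\le\lambda,\qquad |G''|\le\lambda^2,\qquad G'(0)=(N-m)g(1/n)\ge\lambda/8.$$

In particular, $G'(\sigma_0)\ge\lambda/16$. It suffices to prove

$$G(\sigma)\ge G(\sigma_0)+G'(\sigma_0)\,\sigma_0(1-\sigma_0/\sigma). \tag{26}$$

Indeed, (26) gives (25) with $\gamma_1=G'(\sigma_0)\sigma_0^2$ and $\gamma_0\ge1-128\varepsilon$.

By Taylor's formula, the left side of (26) minus the right side is at least

$$(\sigma-\sigma_0)^2\big[G'(\sigma_0)/\sigma-\lambda^2/2\big].$$

This is nonnegative if $\lambda\sigma\le\frac18$. If $\lambda\sigma>\frac18$, then (21) and $L^2\le n$ give

$$G(\sigma)\ge\tfrac18\big(1-Ee^{-L^2Z/n}\big)\ge\tfrac18\big(1-e^{-\lambda\sigma/2}\big)>\tfrac1{140},$$

while the right side of (26) is at most $2\lambda\sigma_0\le128\varepsilon$. This proves (25).

Under a power probability, given $J$, the bright colors are independent with some common law $r$. Let $Y_1,\dots,Y_m$ be independent with law $r$, let $W$ be the event that they are all different, and let $\sigma=\sum r(Y_l)$. The conditional mean of $a$ is

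$$\rho(J)\,E\big[1_W(1-G(\sigma))\big].$$

The conditional mean of $a^\circ$ is the same expression with $r$ uniform.

Among laws on a given finite set, the uniform law maximizes the chance that independent draws are all different (Munford, 1977; this is inequality (33) of Diaconis and Freedman, 1980). So $E1_W\le D_m$. Also $1/\sigma\le m^{-2}\sum_l1/r(Y_l)$. Summing first over the value of $Y_1$, we get

$$E[1_W/\sigma]\le m^{-1}E[1_W/r(Y_1)]\le m^{-1}(b-m+1)D_{m-1}=D_m/\sigma_0 .$$

By (25), the conditional mean of $a-a^\circ$ is at most zero when $m\le N\le64N_0$. Both tests vanish when $N<m$. Therefore

$$P_\mu(a-a^\circ)\le P_\mu\{N>64N_0\}. \tag{27}$$

*Large values of $N$.* Let $l=\lceil(n/(64N_0))^{1/2}\rceil\le CL$. By (20), $g_l(N_0/n)\le\frac1{16}$. By (21), $g_l(N/n)\ge\frac18$ when $N>64N_0$. The difference $g_l(N/n)-g_l(N_0/n)$ is an amplitude. Its square is a test which vanishes under $H_U$ and is at least $1/256$ when $N>64N_0$.

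Choose $C_0$ so that each of the three tests uses at most $C_0L$ queries. Then the right side of (27) is at most $256\,d_q(H_U,P_\mu)$. Together with (24), this gives

$$L^2m/(24n)\le258\,d_q(H_U,P_\mu).\qquad\square$$

PROOF OF THEOREM (5). Let $L=\lfloor q/C_0\rfloor$. If $L\ge1$, let

$$m=\big\lfloor\min\{L,\ (c/3)^{1/3},\ \varepsilon n/L^2\}\big\rfloor.$$

If $m\ge1$ too, (23) gives the result. In the remaining cases, $q\le C$, or $c=2$, or $q^2\ge n/C$. The required bound then has order $\min(1,q^2/n)$. Apply (22) to a two-color urn with $\lfloor n/2\rfloor$ balls of one color. □

For balanced urns, we need a test with a prescribed slope at a prescribed point.

**(28) LEMMA.** *Let $0\le s_0\le\frac12$, let $L$ be a positive integer, and let $1\le w\le\min(L^2,Ls_0^{-1/2})$. For some $k\le L$, one of the functions $F=f_k$ and $F=1-f_k$ satisfies*

$$F'(s_0)\ge w/C_1,\qquad |F(s)-F(s_0)-F'(s_0)(s-s_0)|\le C_1w^2(s-s_0)^2\quad(0\le s\le1).$$

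PROOF. Replace $L$ by the least positive integer satisfying the hypothesis. Then $\min(L^2,Ls_0^{-1/2})\le4w$, so we may suppose that $w$ equals this minimum. Write $s_0=\sin^2\theta$, with $0\le\theta\le\pi/4$.

If $2L\theta\le\pi/2$, take $k=L$; then $f_k'(s_0)\ge2L^2/\pi$. Otherwise $L\ge2$, and the points $2k\theta$ with $L/4\le k\le L$ span an interval longer than $\pi/4$, in steps of at most $\pi/2$. One of them is at distance at least $\pi/8$ from the multiples of $\pi$. For that $k$, (20) gives $|f_k'(s_0)|\ge w/C$. Choose $F$ to have positive slope. In either case, (20) also shows $F'(s_0)\le w$.

If $w=L^2$, the second inequality follows from $|F''|\le L^4$. Otherwise $w^2=L^2/s_0$ and $ws_0\ge1$. Where $|s-s_0|\le s_0/2$, (20) gives $|F''|\le8w^2$. Elsewhere $w|s-s_0|\ge\frac12$, and the expression to be bounded is at most $1+w|s-s_0|\le6w^2(s-s_0)^2$. □

PROOF OF THEOREM (6). For the upper bound, use (4) twice: with $S_0=S$, and with $S_0$ empty and $A=c^2$.

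For the lower bound, Proposition (22), applied to $\lfloor c/2\rfloor$ of the colors, gives

$$d_q(H_U,M_U)\ge C^{-1}\min(1,q^2/n). \tag{29}$$

We may take $C_1\ge1$ in (28). Let $\varepsilon_1=1/(4C_1^2)$. Inequality (29) suffices unless $2\le q\le c$ and $q^2\le\varepsilon_1n$, so assume these conditions. Put

$$L=\lfloor q/2\rfloor,\qquad w=\min\{L^2,\ (Lc)^{1/2},\ \varepsilon_1n/L\}\ge1 .$$

The test reads the first $L$ coordinates. Suppose they show $D$ different colors. Let $Z$ count the later coordinates bearing one of these colors, and let

$$s_D=D/c-L/n\le L/c\le\tfrac12.$$

Under $H_U$, we have $Z/n=s_D$.

If $s_D\ge0$, take $F$ from (28) with $s_0=s_D$, and put $a=F(Z/n)$ and $a_0=F(s_D)$. If $s_D<0$, put $a=1$ and $a_0=0$. Then $a$ is a $q$-query test, and $H_Ua=H_Ua_0$. Since $a_0$ takes values in $[0,1]$ and depends on only $L$ coordinates, the birthday bound gives $|H_Ua_0-M_Ua_0|\le L^2/n$.

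Under $M_U$, given the first $L$ coordinates, $Z$ is binomial $(n-L,D/c)$. So $Z/n-s_D$ has mean between $L/(2n)$ and $L/n$, and variance at most $L/(cn)$. When $s_D\ge0$, Lemma (28) shows that the conditional mean of $a-a_0$ is at least

$$\frac{wL}{2C_1n}-C_1w^2\Big(\frac{L^2}{n^2}+\frac L{cn}\Big)\ge\frac{wL}{4C_1n}-\frac{C_1L^2}n .$$

The last bound also holds when $s_D<0$, since then $a-a_0=1$. Thus

$$d_q(H_U,M_U)\ge C^{-1}\min\{1,\ q^3/n,\ q^{3/2}c^{1/2}/n\}-Cq^2/n .$$

Adding a sufficiently large constant multiple of (29) completes the proof. □
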